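# On Throughput Capacity for Centrally Scheduled Buffer-Limited MANETs under Random Walk Mobility: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Sheng, Xu, Li and Jiang showed that two-hop relaying gives per-flow throughput $\Theta(B/n)$ in a cell-partitioned mobile ad hoc network (MANET) with $n$ nodes, i.i.d. mobility and relay buffers of $B$ packets. They also applied their analysis to random walk mobility. This paper determines how far that order can be improved under the random walk. We assume constant node density, saturated sources, and a central controller that knows the current positions and whose signaling is free.

We prove that the throughput is $O((B/n)^{1/3})$ for every zero-error network code that stores foreign data only in the relay buffers. We then construct an uncoded scheme that attains this order for $\log^6 n\le B\le n/\log^{10}n$, and comes within a factor $O(\log^4 n)$ of it for all $1\le B\le n$. In the first range, the best uncoded throughput with at most $h\ge 2\log^3 n$ hops is $\Theta(\min\{\sqrt{hB/n},(B/n)^{1/3}\})$.

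## 1. Introduction

A static ad hoc network with $n$ nodes offers each flow a throughput of $O(1/\sqrt n)$ [2]. Mobility raises this to a constant when relays can store arbitrarily many packets [3, 4]. With such unlimited buffers, the capacity of a cell-partitioned network depends on the mobility process only through its stationary distribution [5].

Less is known when each relay holds only $B$ packets. Herdtner and Chong [6] gave a per-flow upper bound of order $\sqrt{B/n}$ in their model, which suggests that mobility is of little use with bounded buffers. Liu et al. [1] derived a closed form, of order $B/n$, for the throughput of a two-hop scheme called 2HR-$\alpha$ under i.i.d. mobility. They argued that it carries over to the random walk, which has the same stationary distribution. This leaves open how well the best scheme performs.

We show that under the random walk, with position-aware scheduling, the correct exponent of $B/n$ is $1/3$. Two effects produce it.

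First, a source can hold its packets until it is within distance $\ell$ of its destination, which is the case for a fraction of time of order $\ell^2/n$. Second, a packet can be steered even though no node's next step is predictable. We copy it to a second relay, wait about $B$ slots, and keep the better placed copy. One transmission then buys progress of order $\sqrt B$, so the network can carry a rate of order $\sqrt B/\ell$ over distance $\ell$. The two rates balance at $(B/n)^{1/3}$.

Our contributions are listed below. They assume constant density, saturated sources, and a cost-free controller that knows present but not future positions.

- We prove the upper bound $O((B/n)^{1/3})$ for all zero-error codes whose stored foreign data is charged to the relay buffers. For uncoded schemes with at most $h$ hops we prove the bound $O(\sqrt{hB/n})$.
- We construct an uncoded scheme that meets the smaller of these bounds within a constant factor when $\log^6n\le B\le n/\log^{10}n$ and $h\ge2\log^3n$. In this range of $B$, coding therefore gains at most a constant factor, and an order-optimal uncoded scheme needs $\Omega((n/B)^{1/3})$ hops.
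- For all $1\le B\le n$ the scheme is within $O(\log^4n)$ of optimal. One-packet relay buffers already give $\Omega(n^{-1/3}/\log^4n)$, polynomially more than the static capacity.

Section 2 gives the models and Section 3 the upper bounds. Section 4 presents the scheme and the main result, and Section 5 examines variants of the model. Section 6 discusses related work and Section 7 concludes.

## 2. Preliminaries

Throughout, $L=\lceil\ln n\rceil$ (written $\log n$ above) and $n$ is sufficiently large. Distances $|\cdot|$ are in the maximum norm. The letters $c,C$ denote positive constants that depend only on the node density and may change from line to line.

### 2.1 System Models

The network is a torus of $m\times m$ cells, with fixed density $d=n/m^2$. The nodes start in independent uniform cells. At the beginning of every slot, each node independently moves to a cell chosen uniformly among its own cell and the eight adjacent ones. This is the random walk simulated in [1].

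Each node is the source of one flow and the destination of another. We use local transmission scheduling (LTS) [1, 4]: in each slot, each cell carries at most one packet, from one of its nodes to another.

### 2.2 Node Model and Buffer Constraint

As in [1], a node has an unlimited local queue for its own packets and a relay buffer with $B\ge1$ places, each holding one packet. Local queues never run out of packets.

### 2.3 Schemes

A controller decides all operations from the present and past positions and its own randomness. It does not see payloads, and its signaling is free.

In a **coding scheme**, payloads belong to a finite alphabet with at least two elements. Whatever a node transmits, stores or outputs is a function, chosen by the controller, of its relay buffer, the packet it has just received, its local queue, and the packets already delivered to it. A packet is *delivered* when its destination first outputs it. Outputs must be correct for all payload values.

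An **uncoded scheme** only copies and deletes packets, and delivery occurs on reception by the destination. It is an **$h$-hop scheme** if each delivered copy came from the local queue through at most $h$ transmissions.

### 2.4 Basic Definitions

**Throughput.** A scheme has throughput $T$ if every flow satisfies
$$\liminf_{t\to\infty}t^{-1}\,\mathbb E[\text{number of deliveries in the first $t$ slots}]\ge T.$$

**Throughput Capacity.** $T_c$ is the supremum of $T$ over coding schemes, and $T_c(h)$ is the supremum over $h$-hop schemes. Thus $T_c(h)\le T_c(\infty)\le T_c\le1$.

## 3. Upper Bounds on Throughput Capacity

**Theorem 1.** *For every $B\ge1$, $T_c\le C(B/n)^{1/3}$.*

*Proof.* We use cuts that follow the nodes for $B$ slots at a time. We may assume $B\le m^2$. Fix an integer $\ell$ with $\sqrt B\le\ell\le m$. Cut each coordinate circle into arcs of length between $\ell$ and $2\ell$, and call the products of arcs *regions*.

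Consider a window of $t=B\lceil\ell^2/B\rceil\in[\ell^2,2\ell^2]$ slots, divided into epochs of $B$ slots. During an epoch, a node is a *member* of the region it occupied in the first slot of that epoch. A flow is *near* if its source and destination are members of a common region in the window, possibly in different epochs.

The initial distance between the endpoints of a near flow is at most $2\ell$ plus their maximal displacements in the window. These displacements have second moments $O(\ell^2)$ and are independent of the uniform initial positions. Hence
$$\Pr(\text{a given flow is near})\le C\ell^2/m^2. \tag{1}$$

Now fix the trajectories and the controller's randomness. If all other payloads are fixed, the packets delivered to one destination in the window are determined by its initial buffer and its received packets. Counting payload values shows that there are at most $B+t\le2t$ of them.

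For a region $\Gamma$, let $\mathcal P_\Gamma$ consist of the packets of non-near flows that are delivered in the window to a current member of $\Gamma$. Fix all payloads outside $\mathcal P_\Gamma$, and record

- the buffers of the initial members of $\Gamma$,
- the buffer of each node whenever it becomes a member, and
- every packet that a member receives from a non-member.

No member has a packet of $\mathcal P_\Gamma$ in its local queue. A packet previously delivered to a member is either fixed or was output earlier by a member. By induction on time, the record therefore determines all operations of the members, and hence all payloads in $\mathcal P_\Gamma$. So the record contains at least $|\mathcal P_\Gamma|$ packets.

A uniformly placed node that is displaced by $(x_1,x_2)$ changes region with probability at most $(|x_1|+|x_2|)/\ell$. Its regions at two times at most $B$ slots apart thus differ with probability at most $2\sqrt B/\ell$. Also, in a transmission between members of different regions, one party must be outside its own region. Summing the record lengths gives
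$$\mathbb E\sum_\Gamma|\mathcal P_\Gamma|\le nB+B\cdot\frac{nt}{B}\cdot\frac{2\sqrt B}{\ell}+nt\cdot\frac{2\sqrt B}{\ell}\le\frac{5nt\sqrt B}{\ell}. \tag{2}$$

Averaging over flows and consecutive windows yields $T\le C\ell^2/m^2+5\sqrt B/\ell$. Take $\ell=\lceil(m^2\sqrt B)^{1/3}\rceil$. ∎

**Theorem 2.** *For all $B,h\ge1$, $T_c(h)\le C\sqrt{hB/n}$.*

*Proof.* If $h^3>Bm^2$, this follows from Theorem 1. Otherwise put $\eta=\lceil(hBm^2)^{1/4}/h\rceil$ and $\ell=4h\eta$, so that $\ell=\Theta((hBm^2)^{1/4})$.

Give each node an *anchor*, initially its position. Reset the anchor to the current position whenever the node's displacement since the last reset reaches $\eta$. The squared Euclidean displacement grows by $4/3$ per slot in expectation. By optional stopping and the renewal theorem, a node's resets have long-run rate at most $2/\eta^2$.

Suppose a delivered copy left the local queue in cell $x$ and was delivered in cell $y$. We bound the rate of three kinds of deliveries, averaged over the flows.

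*Case 1: $|x-y|>\ell$.* A hop between relays moves the carrier's anchor by at most $2\eta$, and a reset moves it by $\eta$. If the copy underwent $N$ resets while in relay buffers, then $|x-y|\le2h\eta+N\eta$, so $N\ge2h$. Each reset concerns at most $B$ copies. The rate is therefore at most $B/(h\eta^2)=16hB/\ell^2$.

*Case 2: the journey took more than $\ell^2$ slots.* The copy occupied a relay place throughout, so the rate is at most $B/\ell^2$.

*Case 3: neither holds.* The destination is then within $\ell$ of a cell visited by the source in the last $\ell^2$ slots. As in (1), this has probability at most $C\ell^2/m^2$ in each slot.

The three rates sum to $O(\sqrt{hB/n})$. ∎

## 4. Copy-and-Select Framework

### 4.1 Routing Scheme

Let $b=\lceil B/2\rceil$. The scheme uses small constants $\theta,\delta\in(0,1)$, fixed in Lemmas 1 and 2, and integer parameters $\sigma,H$. Put $J=\sigma^2$ if $B\ge L^6$, and $J=b$ otherwise. We require
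$$\sigma^2\ge\max\{B,L^6\},\qquad H\ge L^3,\qquad J\sigma^2H^3\le\delta bm^2. \tag{3}$$

Let $\ell=\theta\sigma H$, and let $p$ be the probability that two independent uniform cells are within distance $\ell$. Since $b\le J\le\sigma^2$, condition (3) gives $\sigma^2H^3\le m^2$. Hence $\ell=o(m)$ and
$$p=\Theta(\sigma^2H^2/m^2),\qquad JHp\le C\delta b,\qquad J\le2b\sigma^2/L^6. \tag{4}$$

**Frames.** Split the flows into nine groups, so that the flows of a group have disjoint endpoints and cover at most $n/2$ nodes. This is possible because a permutation is a union of three matchings, each of which can be cut into three nearly equal parts.

The groups are served in turn, for one *frame* each. The endpoints of the served flows are *terminals*, and all other nodes are *relays*. A frame has $3H$ *rounds* of $4\sigma^2$ slots, so it lasts fewer than $n$ slots.

**Tokens and targets.** Let $S(r)$ and $D(r)$ be the positions of a flow's source and destination at the start of round $r$. The flow is *active* in round $r_0\le H$ if the offset $z_0=S(r_0)-D(r_0)$ satisfies $|z_0|\le\ell$. A copy of a packet launched in that round is a *token*.

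Obtain $z(r)$ by moving each coordinate of $z_0$ toward zero by $\theta\sigma(r-r_0)$, stopping at zero. If $x(r)$ is the token's position at the start of round $r$, its *target* and *error* are
$$\gamma(r)=D(r)+z(r),\qquad e(r)=\frac{x(r)-\gamma(r)}{\sigma}.$$
We set $x(r_0)=S(r_0)$ and compute $e(r)\in\mathbb R^2$ by adding displacements to $e(r_0)=0$.

The token is *ripe* in the first $L$ rounds $r>r_0$ with $z(r)=0$. Its *lifetime* runs from round $r_0+1$ to its last ripe round, after which it is deleted.

**Operations in a round.** A *ball* is the set of cells within distance $\sigma$ of a cell.

1. *Check.* The round is *good* if all earlier rounds of the frame were good and the following hold at its start.
   - (G1) Every ball contains at least $d\sigma^2$ relays and at most $18d\sigma^2$ nodes.
   - (G2) Every token has $|e|\le w:=20L/\theta$.
   - (G3) Every ball contains at most $db\sigma^2/2$ tokens.

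   Otherwise all tokens are deleted and the frame is abandoned.
2. *Prepare.* A relay is *open* for this round if it holds at most $B-b$ tokens. Each relay independently becomes a *sender* or a *listener* by a fair coin, chooses one of the two axes uniformly, and arranges its tokens uniformly among its $B$ places.
3. *Copy* (slot $\sigma^2+k$, for $1\le k\le b$). Suppose a cell contains exactly two relays, a sender and an open listener. The sender copies to the listener the token in its $k$-th place, if there is one.
4. *Launch* (slots $2\sigma^2+1,\dots,2\sigma^2+J$). Suppose a cell contains exactly two nodes, an active source and a relay with a free place. The source copies to the relay an undelivered packet not yet launched in this frame.
5. *Deliver* (the last $\sigma^2$ slots). Suppose a cell contains exactly two nodes, a destination and a relay holding ripe tokens of its flow, counting copies from step 3. The relay transmits a uniformly chosen one and also keeps it.
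6. *Select.* Suppose a token was copied from $u$ to $v$. Let $\sigma Z$ be the displacement of $v$ minus that of $u$ since the copy. Let $j$ be the axis chosen by $u$, and $e$ the error at the start of the round. Keep only $v$'s copy if $e_jZ_j<0$, and only $u$'s copy otherwise.

No buffer overflows, since an open relay receives at most $b$ copies and a launch requires a free place. A delivered copy makes at most $H+L+1\le2H$ hops. Sources retain packets until delivery, so deleting a token loses no data.

### 4.2 Tracking, Congestion and Delivery

An *attempt* consists of a served flow, a round $r_0\le H$ and a launch slot of that round. A frame has at most $n^2$ attempts. An attempt is active if its flow is active in round $r_0$. It then has a target and a lifetime, whether or not a token is launched. Let $\mathcal F_r$ be the history at the start of round $r$.

**Lemma 1.** *There is a constant $\theta$ such that, for every active attempt and every round $r$ in its lifetime,*
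$$\mathbb E\big[\exp(\theta|e(r)|)\,\mathbf 1\{\text{its token exists at the start of round }r\}\mid\mathcal F_{r_0}\big]\le C.$$

*Proof.* See Appendix B. ∎

**Lemma 2.** *There is a constant $\delta$ such that, under (3), a frame is abandoned with probability at most $n^{-5}$.*

*Proof.* See Appendix C. ∎

**Lemma 3.** *With these constants and under (3), each attempt results in a delivery with probability at least $cp$.*

*Proof.* See Appendix D. ∎

### 4.3 Derivation of the Capacity

**Theorem 3 (Main result).** *Consider the model of Section 2.*

*(a) If $L^6\le B\le n/L^{10}$ and $2L^3\le h\le\infty$, then*
$$T_c=\Theta\big((B/n)^{1/3}\big),\qquad T_c(h)=\Theta\Big(\min\big\{\sqrt{hB/n},\ (B/n)^{1/3}\big\}\Big).$$

*(b) For every $1\le B\le n$,*
$$cL^{-4}(B/n)^{1/3}\le T_c(\infty)\le T_c\le C(B/n)^{1/3}.$$

*Proof.* Theorems 1 and 2 give the upper bounds. In nine frames, which last $108\sigma^2H$ slots, each flow has $JH$ attempts. Successful attempts deliver distinct packets. By Lemma 3 and (4), condition (3) implies
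$$T_c(2H)\ge cJp/\sigma^2\ge cJH^2/m^2. \tag{5}$$

For (a), take
$$H=\Big\lfloor\min\Big\{\frac h2,\Big(\frac{\delta m^2}{32B}\Big)^{1/3}\Big\}\Big\rfloor,\qquad \sigma=\Big\lfloor\Big(\frac{\delta bm^2}{H^3}\Big)^{1/4}\Big\rfloor.$$
Then $H\ge L^3$, $\sigma\ge\lfloor2\sqrt B\rfloor$ and $J=\sigma^2$, so (3) holds. Now (5) gives $T_c(h)\ge c\sqrt{HB/n}$, as required. The case $h=\infty$ also bounds $T_c$ from below.

For (b) with $B<L^6$, take $\sigma=L^3$ and $H=\lfloor(\delta m^2/L^6)^{1/3}\rfloor$. Here $J=b$, and (5) gives throughput $cBn^{-1/3}L^{-4}$. If $B>n/L^{10}$, use only $\lfloor n/L^{10}\rfloor$ places. Part (a) then gives throughput $cL^{-10/3}$. ∎

**Remark 1.** Liu et al. [1] found that 2HR-$\alpha$ needs $B=\Omega(n)$ for constant throughput. Under the random walk, Theorem 1 extends this conclusion to all coding schemes. For smaller buffers, Theorem 3(a) improves the order $B/n$ by a factor $(n/B)^{2/3}$, and no larger order of improvement is possible.

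## 5. Case Studies

### 5.1 I.I.D. Mobility and Single-Copy Schemes

Our scheme relies both on the correlation in the walk and on duplication. Call a scheme *single-copy* if a packet, once sent to a relay, stays in exactly one relay buffer until a relay delivers it. The 2HR-$\alpha$ scheme is an example.

**Corollary 1.** *The throughput is $O(B/n)$ for every uncoded scheme under i.i.d. mobility, and for every single-copy scheme under the random walk.*

*Proof.* Before a slot there are at most $n(B+1)$ pairs consisting of a node and a destination for which it holds a packet. Under i.i.d. mobility each pair meets with probability $1/m^2$. This proves the first claim.

Under the random walk, a hand-over within a cell does not move the packet. The offset of a single copy from its destination is therefore a symmetric random walk on the torus, with mean return time $m^2$.

For $x\ne0$, the mean hitting times from $x$ to $0$ and from $0$ to $x$ are equal, and their sum is at least the mean return time. A relayed packet thus occupies a place for at least $m^2/2$ slots on average. Little's law, together with the direct delivery rate of at most $1/m^2$, gives $T\le(2B+1)/m^2$. ∎

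With limited buffers, the stationary distribution therefore does not determine even the exponent of the best uncoded throughput.

### 5.2 Finite Local Queues

Suppose packets arrive at each source at rate $\lambda$, independently of the mobility. The local queue holds at most $A$ packets, and a packet removed from it never returns.

**Corollary 2.** *Every coding scheme with throughput $T\ge\lambda/2$ satisfies $T\le C(\sqrt{B/n}+A/n)$.*

*Proof.* In the proof of Theorem 1, also admit to $\mathcal P_\Gamma$ the packets of near flows that are absent from the local queue throughout the window. Bound (2) is unchanged. A near flow has at most $A+\lambda t$ other deliveries in expectation, so
$$T\le CA/m^2+C\lambda\ell^2/m^2+5\sqrt B/\ell.$$
Take $\ell=\lfloor\varepsilon m\rfloor$, with a constant $\varepsilon$ small enough that the middle term is at most $T/2$. If $B>\ell^2$, the claim follows from $T\le1$. ∎

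To exceed the order $\sqrt{B/n}$ without discarding most arrivals, a source thus needs $\Omega(nT)$ places of its own.

### 5.3 Group-Based Transmission Scheduling

In the group-based scheduling (GTS) of [1], transmissions reach $\nu-1$ cells. Simultaneously active cells are at least $\nu$ apart and have disjoint ranges.

**Corollary 3.** *Theorem 1 holds under GTS, uniformly in $\nu$.*

*Proof.* The record for $\Gamma$ may now also include transmissions that physically enter $\Gamma$. They come from active cells in a band of width $\nu$ around $\Gamma$, which contains at most $C(\ell/\nu+1)\le C\ell$ such cells. This adds at most $Ctm^2/\ell$ to (2). ∎

## 6. Related Work

The closest work is [1], whose network and node models we use, and its extension to limited source buffers [7]. Those papers analyze particular distributed two-hop protocols, whereas we optimize over centrally controlled schemes. Theorem 3 shows that the square-root order of Herdtner and Chong [6] is not an upper bound in our model. We make no claim about their theorem under its own hypotheses.

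Waiting for proximity goes back to Grossglauser and Tse [3]. Lin and Shroff [8] and Ying, Yang and Srikant [9] balanced proximity against multi-hop cost. They obtained cube-root throughput–delay laws under i.i.d. mobility when many hops fit into one slot. Our choice of $\ell$ uses the same balance, but in our model a transmission never leaves its cell. The random walk results of [10] exclude steps as short as ours.

For random walk and Brownian mobility, [11] and [12] found that, within their classes of schemes, throughput substantially above the static order requires nearly the delay of two-hop relaying. Kong, Yeh and Soljanin [13] reduced that delay by a logarithmic factor through coding. Jacquet et al. [14] steer packets by choosing relays with a favorable heading, which a random walk does not provide.

Duplicating a random trajectory and keeping the better copy is familiar from "go with the winners" algorithms [15] and from branching with selection [16]. Appendix B uses an exponential drift argument in the manner of Hajek [17].

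## 7. Conclusion

Under random walk mobility, with saturated sources and free position-aware control, the throughput capacity of a buffer-limited MANET has order $(B/n)^{1/3}$ for $L^6\le B\le n/L^{10}$. An uncoded scheme attains this order. For the remaining $B\le n$, a gap of at most $O(L^4)$ is left.

Our scheme needs the controller to compare the positions of two carriers with that of the destination. It is open how much of the gain survives when this signaling is charged to the network.

## Appendix A. Random Walk Estimates

Constants in the appendices never depend on $\delta$. Let $P_t(x)$ be the probability of displacement $x$ on the torus after $t$ steps. We use the standard Gaussian, local limit and Hoeffding estimates (see [19]).

**(A1)** $P_t(x)\le(C/t)\exp(-c|x|^2/t)$ for $1\le t\le m^2$.

**(A2)** For fixed $K$, $P_t(x)\ge c_K/\sigma^2$ if $\sigma^2\le t\le4\sigma^2$ and $|x|\le K\sigma$.

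**(A3)** A walk strays farther than $x$ within $t$ steps with probability at most $4\exp(-x^2/2t)$. Each coordinate $X$ of its $t$-step displacement satisfies $\mathbb E\exp(\beta X)\le\exp(\beta^2t/2)$.

The difference of two independent $t$-step displacements is distributed as one $2t$-step displacement. We need two consequences of these estimates.

**(A4)** *Suppose every ball contains at most $K\sigma^2$ nodes, and let $\sigma^2\le t\le4\sigma^2$. After $t$ steps, a given cell contains at most $C_K$ nodes in expectation. Any given set of nodes avoids that cell with probability at least $c_K$.*

The first statement follows by summing (A1) over the nodes. The second follows from independence and the inequality $1-x\ge\exp(-2x)$ for $0\le x\le1/2$.

**(A5)** *In a good round, fix a node $u$ and a slot $t\ge\sigma^2$. Condition on the earlier history and on the trajectory and choices of $u$. With probability at least $c$, exactly one other node is in the cell of $u$ in slot $t$, and it is an open sender. If we also condition on the terminal trajectories, then with probability at least $c$ exactly one other relay is there, and it is an open listener.*

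Indeed, a relay that is not open holds at least $B-b+1\ge b$ tokens. By (G1) and (G3), the ball around the cell in question initially contains at least $d\sigma^2/2-1$ open relays other than $u$. By (A2) and (A4), each of them is the sole visitor and has the required role with probability at least $c/\sigma^2$. These events are disjoint.

## Appendix B. Proof of Lemma 1

Let $\mathcal G_s$ be generated by $\mathcal F_s$ and the complete terminal trajectories. Fix an active attempt. For each of the four unit axis vectors $a$, put $Y_a(s)=\exp(\theta\langle a,e(s)\rangle)$ if the token exists at the start of round $s$, before the check. Otherwise put $Y_a(s)=0$.

Condition on $\mathcal G_s$, and suppose that the token exists and round $s$ is good. With probability at least $1/4$, its carrier $u$ is a sender and puts it in one of the first $b$ places. By (A5), the token is therefore copied with probability at least $c$.

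Let $\sigma\xi$ be the token's displacement in the round and $\sigma\xi_u$ that of $u$. Then
$$\xi=\xi_u+Z\,\mathbf 1\{\text{the new copy is kept}\},\qquad\mathbb E\xi_u=0.$$
Given the history up to the copy, the coordinates of $Z$ are independent and symmetric. At least $2\sigma^2$ steps remain, so $\mathbb E|Z_j|\ge c$.

Suppose $\langle a,e(s)\rangle>0$. Selection along the axis of $a$ contributes $-\frac12\mathbb E|\langle a,Z\rangle|$ to the mean of $\langle a,\xi\rangle$. Selection along the other axis contributes zero. Hence $\mathbb E\langle a,\xi\rangle\le-c$.

The token follows one of two $4\sigma^2$-step walks, so (A3) gives $\mathbb E\exp|\xi|\le C$. These constants do not depend on $\theta$. We have $\exp(\theta x)\le1+\theta x+\theta^2\exp|x|$. We can thus fix $\theta$ so small that $\mathbb E\exp(\theta\langle a,\xi\rangle)$ is always at most $2$, and is at most $\rho:=\exp(-4\theta^2)$ when $\langle a,e(s)\rangle>0$.

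Define, with displacements measured in the plane,
$$g_a(s,r)=\exp\big(\theta^2(r-s)-\theta\langle a,D(r)-D(s)\rangle/\sigma\big).$$
We have $|z(s+1)-z(s)|\le\theta\sigma$, and $Y_a(s)\le1$ when $\langle a,e(s)\rangle\le0$. Therefore
$$\mathbb E[Y_a(s+1)\mid\mathcal G_s]\le g_a(s,s+1)\,\big(\rho Y_a(s)+2\big). \tag{6}$$
This also holds if the token is absent or the round is not good, since then $Y_a(s+1)=0$. By (A3),
$$\mathbb E[g_a(s,r)\mid\mathcal F_s]\le\exp\big(3\theta^2(r-s)\big). \tag{7}$$
It follows that $\mathbb E[Y_a(s+1)\mid\mathcal F_s]\le\exp(-\theta^2)Y_a(s)+C$.

In round $r_0$, the path that follows the source and switches to the relay upon launch is an ordinary walk. By (A3) and Cauchy–Schwarz, $\mathbb E[Y_a(r_0+1)\mid\mathcal F_{r_0}]\le C$. Iterating the recursion and summing over $a$ proves the lemma. ∎

## Appendix C. Proof of Lemma 2

Positions at any fixed time are independent and uniform. By Chernoff's bound, (G1) fails somewhere in the frame with probability at most $n^{-10}$. By Lemma 1 and a union bound over attempts and rounds, (G2) fails with probability at most $Cn^3\exp(-20L)\le n^{-10}$.

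Fix a round $r$ and a cell $y$. Let $N$ be the number of tokens in the ball around $y$ at the start of round $r$. It suffices to prove
$$\Pr\big(N>db\sigma^2/2\text{ and (G2) holds in round }r\big)\le n^{-8}. \tag{8}$$

Call an active attempt *relevant* if $r$ is in its lifetime and $|\gamma(r)-y|\le(w+1)\sigma$. Relevance depends only on the terminal trajectories. Under (G2), only relevant attempts contribute to $N$.

**Step 1: one flow has few relevant attempts.** Call a flow *calm* if, for every $k$, each endpoint moves at most $12\sigma\sqrt{Lk}$ between the starts of any two rounds $k$ apart. By (A3), all flows are calm with probability at least $1-n^{-10}$.

During a lifetime, $|z_0|-\theta\sigma(r-r_0)$ is at least $-\theta\sigma L$, and its positive part equals $|z(r)|$. For a relevant attempt it therefore lies within $C\sigma L$ of $|y-D(r)|$. If two relevant attempts of a calm flow have launch rounds $k$ apart, then
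$$\theta\sigma k\le C\sigma L+24\sigma\sqrt{Lk},$$
so $k\le CL$. Hence, for every $r$ and $y$,
$$\text{a calm flow has at most }CJL\text{ relevant attempts.} \tag{9}$$

**Step 2: a bounded supermartingale.** Put $R=\lceil w/\theta\rceil=O(L)$. A relevant attempt is *young* if $r-r_0\le R$, and *old* otherwise. For an old attempt, let $\chi=|\gamma(r)-y|/\sigma-1$. For $r-R\le s\le r$ define
$$M(s)=\sum_a\Big[\rho^{r-s}g_a(s,r)Y_a(s)+2\sum_{j=s}^{r-1}\rho^{r-j-1}g_a(j,r)\Big],$$
$$F(s)=\min\{1,\ \exp(-\theta\chi)M(s)\}.$$

By (6), $M$ is a $(\mathcal G_s)$-supermartingale. By Jensen's inequality, so is $F$. If the token is in the ball at the start of round $r$, then $|e(r)|\ge\chi$, and so $F(r)=1$. Let $\Phi(s)$ be the sum of $F(s)$ over old attempts. Under (G2),
$$N\le\#\{\text{young attempts}\}+\Phi(r). \tag{10}$$

**Step 3: the initial value.** Let $\Xi$ be $M(r-R)$ with each $Y_a(r-R)$ replaced by $\exp(\theta w)$. If round $r-R$ is good, then $M(r-R)\le\Xi$. The variable $\Xi$ depends only on the destination's steps from round $r-R$ onward, so it is independent of activity in round $r_0$. By (7) and $\theta^2R\ge\theta w$, we have $\mathbb E\Xi\le C$.

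Give each young attempt weight $1$, each old attempt weight $\min\{1,\exp(-\theta\chi)\Xi\}$, and all other attempts weight $0$. Let $W_f$ be the total weight of flow $f$. It depends only on the trajectories of the two endpoints, so the $W_f$ are independent.

Given the initial offset of the endpoints and all their steps, $D(r)$ is uniform. The mean weight of an attempt is therefore at most $Cp\sigma^2/m^2$ if $r-r_0>R$, and at most $CL^2p\sigma^2/m^2$ if $0<r-r_0\le R$. By (3) and (4),
$$\mathbb E\sum_fW_f\le CJ(H+L^3)p\sigma^2\le C\delta b\sigma^2.$$
Fix $\delta$ so that this is at most $db\sigma^2/24$.

By (9) and (4), $W_f\mathbf 1\{f\text{ is calm}\}\le Cb\sigma^2/L^5$. Chernoff's bound for these independent bounded variables gives
$$\Pr\Big(\text{all flows are calm and }\sum_fW_f>db\sigma^2/4\Big)\le\exp(-cL^5). \tag{11}$$

**Step 4: the increments.** Let $r-R\le s<r$. Condition on $\mathcal G_s$, and suppose that all flows are calm and round $s$ is good. By calmness and (G2), the tokens of old attempts lie within $C\sigma L$ of $y$. Let $U$ be the set of relays that start the round within $2\sigma L$ of one of these tokens. By (G1), $|U|\le C\sigma^2L^2$.

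Let $\Phi'$ be the value that $\Phi(s+1)$ would take if relays outside $U$ were ignored in this round. The two values agree unless some relay strays farther than $\sigma L$, which has probability at most $4n\exp(-L^2/8)$. Both lie in $[0,n^2]$, so $\mathbb E[\Phi'\mid\mathcal G_s]\le\Phi(s)+1$.

Now $\Phi'$ is a function of independent variables, one for each $v\in U$, comprising the steps and random choices of $v$ in the round. Launches and deliveries do not affect it. Changing the variable of $v$ can affect the at most $B$ tokens that $v$ holds. In each copy slot it can also affect the copies made in two cells, which involve at most four tokens over the two versions. Since $0\le F\le1$, the total change is at most $B+4b\le5B$.

McDiarmid's bounded differences inequality [18] therefore gives
$$\Pr\big(\Phi'-\mathbb E[\Phi'\mid\mathcal G_s]\ge x\mid\mathcal G_s\big)\le\exp\Big(-\frac{2x^2}{25B^2|U|}\Big).$$
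Thus $\Phi(s+1)\le\Phi(s)+CB\sigma L^{3/2}$, except with conditional probability at most $n^{-10}$.

**Step 5: conclusion.** If $N>0$, all rounds before $r$ were good. Combine (10), (11) and the $R$ increment bounds. Outside an event of probability $n^{-8}$, (G2) implies
$$N\le db\sigma^2/4+CB\sigma L^{5/2}\le db\sigma^2/2,$$
where the last step uses $\sigma\ge L^3$. This proves (8). ∎

## Appendix D. Proof of Lemma 3

Fix an attempt with source $S$, destination $D$ and launch slot $t$.

**Step 1: launch.** We have $p\ge m^{-2}$. By Lemma 2 and (A5), with probability at least $cp$ the flow is active, the round is good, and $S$ is alone with an open sender in slot $t$. That relay had at least $b$ free places when the launch slots began. The launch can then fail only if the relay has already accepted $b$ launches in this round, which is impossible when $J=b$.

Suppose instead that $J=\sigma^2$ and $B\ge L^6$. Let $V$ count the triples $(v,S',t')$ in which $t'<t$ is a launch slot of the round, $S'$ is an active source, and relay $v$ meets $S'$ in slot $t'$ and $S$ in slot $t$. Treat $S'=S$ and $S'\ne S$ separately. Stationarity, (A1) and (4) give
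$$\mathbb E[V\mathbf 1\{\text{the attempt is active}\}]\le pd\Big(\sum_{k=1}^J\frac Ck+Jdp\Big)\le Cp\Big(L+\frac bH\Big).$$
By Markov's inequality, the attempt is active with $V\ge b$ with probability $o(p)$. In both cases, the launch probability $p'$ is at least $cp$.

**Step 2: favorable rounds.** The ripe rounds $s_1,\dots,s_L$ are determined at the start of round $r_0$. Let $E_j$ be the event that the token was launched, round $s_j$ is good, $|e(s_j)|\le K$, and the flow has at most $CJL$ ripe tokens in that round. Apply Lemmas 1 and 2, and (9) with $y=D(s_j)$. For a large enough constant $K$, they give $\Pr(E_j)\ge p'/2$.

**Step 3: one ripe round.** Condition on $\mathcal F_{s_j}$ and assume $E_j$. We show that the token is transmitted to $D$ in this round with probability at least $c/L$.

As in Appendix B, its carrier $u$ copies it to some relay $v$ with probability at least $c$. In that case, let $\kappa$ be the number of ripe tokens of the flow that $v$ holds at mid-round, and let $\Delta$ be the distance from $v$ to $D$ at that time. Otherwise set $\kappa=\Delta=0$. By (A3), $\mathbb E\Delta\le C\sigma$.

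To bound $\mathbb E\kappa$, fix the buffer arrangements and suppose our token is assigned copy slot $t_1$. Another ripe token of the flow can be at $v$ in three ways.

- It starts on a relay $u'\ne u$ that meets $u$ in slot $t_1$. By (A1), this has probability at most $C/\sigma^2$.
- It starts on $u'\ne u$ with copy slot $t_2$, and a third relay meets $u$ in slot $t_1$ and $u'$ in slot $t_2$. By (A4) and (A1), this has probability at most $C/\sigma^2$.
- It starts on $u$ with copy slot $t_2\ne t_1$, and some relay meets $u$ in both slots. By (A4) and (A1), this has probability at most $C/|t_1-t_2|$.

There are at most $CJL\le C\sigma^2L$ ripe tokens, and those on $u$ have distinct copy slots. Hence $\mathbb E\kappa\le CL$.

By (A4) and Chernoff's bound, with probability $1-o(1)$ every ball contains $O(\sigma^2)$ nodes at mid-round. By Markov's inequality, there is thus a constant $K'$ such that, with probability at least $c$, the copy is made, $\kappa\le K'L$, $\Delta\le K'\sigma$, and every ball contains at most $K'\sigma^2$ nodes at mid-round.

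Condition on such a mid-round state, and let $X$ count the delivery slots in which $v$ transmits our token to $D$. By (A2) and (A4), $\mathbb EX\ge c/\kappa$. By (A1),
$$\mathbb EX^2\le\frac C\kappa+\frac C{\kappa^2}\sum_{k=1}^{\sigma^2}\frac1k\le\frac{C(\kappa+L)}{\kappa^2}.$$
Therefore $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c/L$.

**Step 4: all ripe rounds.** Let $q$ be the probability that the attempt results in a delivery. With probability at least $\Pr(E_j)-q$, the event $E_j$ occurs and the token has not yet been delivered. Summing over the round of first delivery gives
$$q\ge\sum_{j=1}^L\frac cL\big(\Pr(E_j)-q\big)\ge c\Big(\frac{p'}2-q\Big).$$
Hence $q\ge cp$. ∎
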